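# A Short Proof of Optimal Reproducibility with Near-optimal Gradient Complexity in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization algorithm is reproducible if small errors in its starting point or its gradients change its output only slightly. Zhang, Yang, Karbasi and He proved that optimal reproducibility is compatible with near-optimal gradient complexity, both in smooth convex minimization and in smooth convex-concave minimax optimization. We give a self-contained proof of about one page that treats both problem classes and both kinds of error together. A single potential function shows that the output of a regularized extragradient method satisfies one inequality at every feasible test point. Testing at a best response gives accuracy, and testing at the output of a second run gives reproducibility. For minimization with inexact gradients, the argument also improves their deviation bound from $O(\delta^2/\epsilon^{5/2})$ to the optimal $O(\delta^2/\epsilon^2)$.

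## 1 Introduction

Two runs of the same training procedure rarely perform identical computations, and one would like their outputs to agree nonetheless. Ahn et al. [1] made this requirement quantitative for convex optimization. They measure the squared distance between two $\epsilon$-accurate outputs when the oracles err by at most $\delta$. Gradient descent is optimal in this measure, but it is slow. Nesterov's accelerated gradient descent (AGD) is fast, but it can amplify an initial perturbation exponentially [2].

Zhang, Yang, Karbasi and He [18] showed that quadratic regularization resolves this conflict, and they extended the result to minimax problems. Their proof compares each output with the exact solution of a regularized problem. It uses the following components:

- nonexpansiveness of that solution as a function of the initial point;
- a translation between two models of inexact gradients;
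- separate linear-convergence analyses of AGD, Extragradient (EG) and gradient descent ascent (GDA);
- a lemma that converts distance to the solution into a stopping rule;
- an outer proximal loop, to tolerate gradient errors of order $\epsilon$ in the minimax case.

This note addresses the question: *Is there one elementary argument behind all of these guarantees?*

### 1.1 Our Contributions

**Table 1.** Guarantees under deterministic oracles. The complexity column applies to both proofs. "LB" is the reproducibility lower bound [1, 18]. Conditions in parentheses ensure accuracy $O(\epsilon)$.

| Problem, inexact oracle | Complexity | Reproducibility in [18] | Theorem 3.5 | LB |
|---|---|---|---|---|
| Minimization, initialization | $\tilde O(1/\sqrt\epsilon)$ | $4\delta^2$ | $4\delta^2$ | $\Omega(\delta^2)$ |
| Minimization, gradient | $\tilde O(1/\sqrt\epsilon)$ | $O(\delta^2/\epsilon^{5/2})$ $(\delta\lesssim\epsilon^{5/4})$ | $O(\delta^2/\epsilon^2)$ $(\delta\lesssim\epsilon)$ | $\Omega(\delta^2/\epsilon^2)$ |
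| Minimax, initialization | $\tilde O(1/\epsilon)$ | $4\delta^2$ | $4\delta^2$ | $\Omega(\delta^2)$ |
| Minimax, gradient | $\tilde O(1/\epsilon)$ | $O(\delta^2/\epsilon^2)$ $(\delta\lesssim\epsilon)$ | $O(\delta^2/\epsilon^2)$ $(\delta\lesssim\epsilon)$ | $\Omega(\delta^2/\epsilon^2)$ |

The main result of [18] consists of the four guarantees in Table 1, stated there as six theorems in Sections 3.1, 3.2, 4.1 and 4.2. We prove all four at once, for one single-loop method and without any of the components listed above. The complete proof is Appendix A. It uses convexity, the optimality condition of a projection, and Young's inequality. It cites no convergence theorem, and the exact regularized solution never appears.

The six theorems of [18] name particular algorithms. Appendix B recovers them for those algorithms too, but it is not needed for Theorem 3.5. We do not revisit the separate results of [18] on unregularized GDA, EG and stochastic GDA.

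### 1.2 Related Works

**Reproducibility and Regularization.** The model is due to [1]. The regularizer and its weight $\epsilon/D^2$ are taken from [18], which is the closest earlier work and contains the only previous proof we know. Attia and Koren [3] had used regularization to obtain uniform stability at accelerated rates. Adding two variational inequalities, each tested at the solution of the other, is the classical proof that proximal maps are nonexpansive [12]. It is applied in [18] to exact minimizers. We apply it to the computed outputs.

**Extragradient and Acceleration.** EG is due to Korpelevich [11], and the one-step estimate we use is Nemirovski's [13]. Geometric averaging for strongly monotone problems appears in [15]. Acceleration by evaluating gradients at running averages comes from Diakonikolas and Orecchia [7], Cutkosky [6], and Kavis et al. [10]. Other joint treatments of acceleration and EG are given in [4, 5]. Our algorithm is assembled from these ideas. What we add is the inequality in Lemma 3.3, which the iteration maintains and which yields both conclusions directly.

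**Inexact Gradient Oracles.** For strongly convex minimization, acceleration is now known to be compatible with the error floor of gradient descent. See Jambulapati et al. [9] and Gaucher, Dieuleveut and Hendrikx [8], who also discuss the analysis of AGD in [17]. On $\mathbb R^d$, the improved order in the second row of Table 1 also follows by combining [8] with the reduction in [18]. We claim no priority for that phenomenon.

## 2 Preliminaries in Algorithmic Reproducibility

**Notation.** Norms are Euclidean, and $\Pi$ is the projection onto the feasible set $\mathcal Z$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. As in [18], $\tilde O$ suppresses logarithmic factors, including $\log(1/\delta)$.

**Definition 2.1** ([1, 18]). A *$\delta_0$-inexact initialization oracle* supplies a point $z_0\in\mathcal Z$ within distance $\delta_0/2$ of a fixed reference point. A *$\delta_1$-inexact deterministic gradient oracle* answers each query with a vector within distance $\delta_1$ of the gradient. The errors are otherwise arbitrary.

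**Definition 2.2** ([1, 18]). The *reproducibility*, or deviation, of an algorithm is the largest value of $\|\hat z-\hat z'\|^2$ over the outputs $\hat z,\hat z'$ of two runs.

For first-order methods whose iterates move in the span of the returned gradients, accuracy $\epsilon$ forces worst-case deviation $\Omega(\delta_0^2)$ under the first oracle. Under the second it forces $\Omega(\delta_1^2/\epsilon^2)$ when $\delta_1\lesssim\epsilon$ [1]. The optimal gradient complexities are $\Theta(1/\sqrt\epsilon)$ for minimization [14] and $\Theta(1/\epsilon)$ for minimax problems [16]. These facts explain the word "optimal" and play no part in our proofs.

## 3 Deterministic Gradient Oracle for Minimization and Minimax Problems

We work under either of the two assumptions of [18].

**Assumption 3.1** (Minimization). $F$ is convex and $\ell$-smooth on a closed convex set $\mathcal Z$. Every initial point lies within distance $D$ of a minimizer.

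**Assumption 3.2** (Minimax). $F(x,y)$ is convex in $x$, concave in $y$, and $\ell$-smooth on $\mathcal Z=\mathcal X\times\mathcal Y$. Both factors are convex and compact, with diameter at most $D$.

The following notation lets us treat them together. In the minimax case, write $z=(x,y)$ and $u=(x',y')$.

| | $\Phi(z,u)$ | $g(z)$ | $R^2$ |
|---|---|---|---|
| Minimization | $F(z)-F(u)$ | $\nabla F(z)$ | $D^2$ |
| Minimax | $F(x,y')-F(x',y)$ | $(\nabla_xF(z),-\nabla_yF(z))$ | $2D^2$ |

Then $\operatorname{gap}(z):=\max_{u\in\mathcal Z}\Phi(z,u)$ is the optimality gap or the duality gap. The maximum is attained at some $u$ with $\|u-z_0\|\le R$. The map $g$ is $\ell$-Lipschitz, and the oracle provides $G(z)$ with $\|G(z)-g(z)\|\le\delta_1$. The definitions and the tangent inequality for convex functions give

$$
\Phi(z,u)=-\Phi(u,z),\qquad \Phi(\cdot,u)\text{ is convex},\qquad \Phi(z,u)\le\langle g(z),z-u\rangle. \tag{1}
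$$

For $r>0$, define

$$
H(z,u):=\Phi(z,u)+r\langle z-z_0,z-u\rangle-\frac r8\|z-u\|^2 .
$$

We call $z\in\mathcal Z$ *$\eta$-certified for $z_0$* if $H(z,u)\le\eta$ for every $u\in\mathcal Z$. The first two terms of $H$ express optimality for the problem regularized at $z_0$. The last term is slack, which will pay for both the gradient errors and the linear convergence. The next lemma shows that we can afford it.

**Lemma 3.3.** *Let $z$ and $z'$ be $\eta$-certified for $z_0$ and $z_0'$, respectively. Then*

$$
\operatorname{gap}(z)\le\eta+\tfrac27rR^2,\qquad \|z-z'\|^2\le2\|z_0-z_0'\|^2+\frac{4\eta}{r}.
$$

Certified points are produced by EG with an exponential moving average.

> **Algorithm 1: Averaged Regularized Extragradient**
>
> **Input:** $r\in(0,\ell]$, initial point $z_0$, number of iterations $T$.
>
> Set $\Lambda=\sqrt{\ell r}$ for minimization and $\Lambda=\ell$ for minimax problems.
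>
> Set $\alpha=\dfrac1{2(\Lambda+r)}$, $\ \theta=\dfrac{\alpha r}{24}$ and $\bar z_0=z_0$.
>
> **For** $t=0,\dots,T-1$, let $q_t(z)=(1-\theta)\bar z_t+\theta z$ for minimization and $q_t(z)=z$ for minimax problems. With $G_t(z)=G(q_t(z))+r(z-z_0)$, update
> $$w_t=\Pi\big(z_t-\alpha G_t(z_t)\big),\qquad z_{t+1}=\Pi\big(z_t-\alpha G_t(w_t)\big),\qquad \bar z_{t+1}=(1-\theta)\bar z_t+\theta w_t.$$
>
> **Output:** $\bar z_T$.

**Proposition 3.4.** *Under either assumption, $\bar z_T$ is $\eta_T$-certified for $z_0$, where*

$$
\eta_T=(1-\theta)^T\operatorname{gap}(z_0)+\frac{4\delta_1^2}{r}.
$$

These two statements give the main theorem. We assume $\epsilon\le\ell D^2$, which can always be arranged by enlarging $\ell$.

**Theorem 3.5.** *Let the initialization be $\delta_0$-inexact and the gradients $\delta_1$-inexact, with $\delta_0+\delta_1>0$. Let $\Delta$ bound the gap of the initial points. Run Algorithm 1 with*

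$$
r=\frac{\epsilon}{D^2},\qquad T=\Big\lceil\frac1\theta\log\Big(1+\frac\Delta\tau\Big)\Big\rceil,\qquad\text{where }\ \tau=\min\Big\{\frac\epsilon5,\ \frac{r\delta_0^2}2+\frac{\delta_1^2}r\Big\}.
$$

*(i) Under Assumption 3.1, the output has optimality gap at most $\epsilon/2+4D^2\delta_1^2/\epsilon$, and the gradient complexity is $\tilde O(\sqrt{\ell D^2/\epsilon})$.*

*(ii) Under Assumption 3.2, the output has duality gap at most $\epsilon+4D^2\delta_1^2/\epsilon$, and the gradient complexity is $\tilde O(\ell D^2/\epsilon)$.*

*(iii) In both cases, the reproducibility is at most $4\delta_0^2+20D^4\delta_1^2/\epsilon^2$.*

**Remark.** The initial gap enters only through the logarithm, as it does in the AGD bound of [18]. For minimax problems it can be replaced by $4\ell D^2$, as noted at the end of Appendix A.

### 3.1 Inexact Initialization Oracle

Take $\delta_0=\delta$ and $\delta_1=0$. For every $\delta>0$ and both problem classes, the output has gap at most $\epsilon$ and reproducibility at most $4\delta^2$. This gives the first and third rows of Table 1, with the reproducibility constant of [18].

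### 3.2 Inexact Deterministic Gradient Oracle

Take $\delta_0=0$ and $\delta_1=\delta$. The reproducibility is at most $20D^4\delta^2/\epsilon^2$. If $\delta\le\epsilon/(3D)$, the output is an $\epsilon$-optimal point or a $2\epsilon$-saddle point. This gives the remaining rows.

For minimax problems, one loop therefore tolerates the error level for which [18] uses two. For minimization, our accuracy bound is at most their $\epsilon/2+6\delta^2D^3\sqrt{\ell/(2\epsilon^3)}$ for every $\delta$, because $\epsilon\le\ell D^2$ and $4<6/\sqrt2$.

**Remark.** It was conjectured in [18] that the order $\delta^2/\epsilon^{5/2}$ cannot be improved within their regularization framework. By identity (7) below, Algorithm 1 is an admissible base solver for that framework, so the conjecture does not hold.

## 4 Conclusion

Accuracy and reproducibility follow from one inequality evaluated at two test points. Minimization and minimax problems differ only in where the gradient is queried, and this choice determines the stepsize. Like the proof in [18], ours leaves a logarithmic factor in the complexity. We do not know whether it is necessary.

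## Appendix A. Near-optimal Guarantees in Both Cases

**Proof of Lemma 3.3.** Completing the square gives

$$
H(z,u)-\Phi(z,u)=\tfrac78r\|z-u\|^2+r\langle u-z_0,z-u\rangle\ge-\tfrac27r\|u-z_0\|^2 .
$$

The first bound follows by choosing a maximizer $u$ of $\Phi(z,\cdot)$ with $\|u-z_0\|\le R$.

For the second, test the certificate of $z$ at $z'$ and that of $z'$ at $z$, and add. The $\Phi$ terms cancel by (1), leaving

$$
\frac{2\eta}r\ \ge\ \tfrac34\|z-z'\|^2-\langle z_0-z_0',z-z'\rangle\ \ge\ \tfrac12\|z-z'\|^2-\|z_0-z_0'\|^2.\qquad\square
$$

**Proof of Proposition 3.4.** Fix $u\in\mathcal Z$. We show that

$$
E_t:=H(\bar z_t,u)+\frac r{48}\|z_t-u\|^2\qquad\text{satisfies}\qquad E_{t+1}\le(1-\theta)E_t+\theta\,\frac{4\delta_1^2}r. \tag{2}
$$

Write $z=z_t$, $w=w_t$, $z^+=z_{t+1}$, $a=G_t(z)$ and $b=G_t(w)$. Since $\Lambda\ge r$, we have $4\alpha\le1/r$ and $\theta\le1/4$.

*The averaging step.* In both cases,

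$$
\Phi(\bar z_{t+1},u)-(1-\theta)\Phi(\bar z_t,u)\le\theta\langle g(q_t(w)),w-u\rangle .
$$

For minimax problems this follows from (1). For minimization, $q_t(w)=\bar z_{t+1}$ and the left side equals $F(\bar z_{t+1})-(1-\theta)F(\bar z_t)-\theta F(u)$. Bounding $F(\bar z_t)$ and $F(u)$ below by the tangent at $\bar z_{t+1}$ gives the claim.

The function $H(\cdot,u)-\Phi(\cdot,u)$ is a convex quadratic. Adding its convexity inequality, and replacing $g$ by $G$, we get

$$
\begin{aligned}
H(\bar z_{t+1},u)-(1-\theta)H(\bar z_t,u)
&\le\theta\Big(\langle b,w-u\rangle+\delta_1\|w-u\|-\frac r8\|w-u\|^2\Big)\\
&\le\theta\Big(\langle b,w-u\rangle+\frac{3\delta_1^2}r-\frac r{24}\|w-u\|^2\Big).
\end{aligned}\tag{3}
$$

The second line uses $\delta_1s\le3\delta_1^2/r+rs^2/12$.

*The extragradient step.* For $p=\Pi(z-\alpha h)$ and $v\in\mathcal Z$, the optimality condition of the projection reads

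$$
2\alpha\langle h,p-v\rangle\le2\langle z-p,p-v\rangle=\|z-v\|^2-\|p-v\|^2-\|z-p\|^2. \tag{4}
$$

Add the instances $(h,p,v)=(b,z^+,u)$ and $(a,w,z^+)$:

$$
2\alpha\langle b,w-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z-w\|^2-\|w-z^+\|^2+2\alpha\langle b-a,w-z^+\rangle .
$$

The map $g\circ q_t$ is $\Lambda$-Lipschitz. For minimization this holds because $\theta\ell\le r\ell/\Lambda=\Lambda$, and this is where acceleration enters. Hence

$$
2\alpha\|b-a\|\le\|z-w\|+4\alpha\delta_1 . \tag{5}
$$

By Young's inequality, $2\alpha\langle b-a,w-z^+\rangle\le\frac12\|z-w\|^2+8\alpha^2\delta_1^2+\|w-z^+\|^2$. Substituting this and multiplying by $\theta/(2\alpha)=r/48$ yields

$$
\theta\langle b,w-u\rangle\le\frac r{48}\Big(\|z-u\|^2-\|z^+-u\|^2-\tfrac12\|z-w\|^2\Big)+\frac{\theta\delta_1^2}r. \tag{6}
$$

*Combining the steps.* Since $\theta\le1/4$,

$$
\tfrac12\|z-w\|^2+2\theta\|w-u\|^2\ge\theta\|z-u\|^2 .
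$$

Inserting (6) into (3) and using this bound gives (2). Finally,

$$
E_0=\Phi(z_0,u)-\Big(\frac r8-\frac r{48}\Big)\|z_0-u\|^2\le\operatorname{gap}(z_0).
$$

Iterating (2) shows that $H(\bar z_T,u)\le E_T\le\eta_T$. $\square$

**Proof of Theorem 3.5.** The choice of $T$ gives $\eta_T\le\tau+4\delta_1^2/r$ in every run. Apply Lemma 3.3. The gap bounds follow from $\frac15+\frac27\le\frac12$ and $\frac15+\frac47\le1$. Since $\|z_0-z_0'\|\le\delta_0$, the deviation is at most

$$
2\delta_0^2+\frac{4\tau}r+\frac{16\delta_1^2}{r^2}\le4\delta_0^2+\frac{20\delta_1^2}{r^2}.
$$

The algorithm makes $2T$ queries, and $1/\theta\le96\Lambda/r$. The ratio $\Lambda/r$ equals $\sqrt{\ell D^2/\epsilon}$ in case (i) and $\ell D^2/\epsilon$ in case (ii). $\square$

**Remark** (Removing the initial gap). In the minimax case, $w_0$ does not depend on $\bar z_0$, and (2) holds for any $\bar z_0\in\mathcal Z$. Choose $\bar z_0=w_0$. Then $\bar z_1=\bar z_0$, so $E_1\ge E_0-\frac r{48}\|z_0-u\|^2$. Together with (2), this gives $E_0-4\delta_1^2/r\le(\ell+r)\|z_0-u\|^2\le4\ell D^2$. Thus $4\ell D^2$ can replace $\operatorname{gap}(z_0)$ and $\Delta$.

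## Appendix B. Guarantees of the Original Frameworks

We now derive the six theorems of [18] for the algorithms they name. We refer to Algorithms 1, 2 and 3 of that paper as Frameworks I, II and III. Only one oracle is inexact at a time, with error level $\delta$.

### B.1 Regularized Minimization

Let $r=\epsilon/D^2$ and $F_r=F+\frac r2\|\cdot-z_0\|^2$. Framework I returns any $x$ with $F_r(x)-\min F_r\le\epsilon_r$. Comparison with a minimizer of $F$ gives $\operatorname{gap}(x)\le\epsilon_r+\epsilon/2$. Expanding the squares shows that

$$
H(x,u)=F_r(x)-F_r(u)+\tfrac38r\|x-u\|^2. \tag{7}
$$

By strong convexity, the right side is at most $4\big(F_r(x)-F_r(\frac{3x+u}4)\big)\le4\epsilon_r$. Lemma 3.3 therefore bounds the deviation by $2\delta_0^2+16\epsilon_r/r$. For the two tolerances in [18],

$$
\epsilon_r=\tfrac\epsilon2\min\{1,\delta^2/(4D^2)\}\qquad\text{and}\qquad\epsilon_r=6\delta^2D^3\sqrt{\ell/(2\epsilon^3)},
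$$

this gives $4\delta^2$ and $O(\delta^2/\epsilon^{5/2})$, respectively.

It remains to check that their AGD reaches these tolerances. With $L=\ell+r$, $\beta=\frac12\sqrt{r/L}$ and $x_0=y_0=z_0$, it iterates

$$
x_{t+1}=\Pi\Big(y_t-\frac{G(y_t)+r(y_t-z_0)}{2L}\Big),\qquad y_{t+1}=x_{t+1}+\frac{1-\beta}{1+\beta}(x_{t+1}-x_t).
$$

As in [18], the assumptions on $F$ and the oracle must extend to the possibly infeasible points $y_t$. We use the standard potential, also used there, and change the treatment of the error. Set

$$
v_0=x_0,\qquad \beta v_{t+1}=x_{t+1}-(1-\beta)x_t,\qquad P_t=F_r(x_t)-F_r(u)+\tfrac r4\|v_t-u\|^2 .
$$

Then $(1+\beta)y_t=x_t+\beta v_t$, so $y_t=(1-\beta)x_t+\beta m$ for $m=(1-\beta)v_t+\beta y_t$. Apply smoothness and strong convexity at $y_t$, and apply (4) with test point $(1-\beta)x_t+\beta u$. Since $L\beta^2=r/4$, we obtain

$$
\begin{aligned}
F_r(x_{t+1})-(1-\beta)F_r(x_t)-\beta F_r(u)\le{}&\tfrac r4\big(\|m-u\|^2-\|v_{t+1}-u\|^2\big)-\tfrac r8\|v_{t+1}-m\|^2\\
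&-\tfrac{\beta r}2\|y_t-u\|^2+\beta\delta_1\|v_{t+1}-u\| .
\end{aligned}
$$

The definition of $m$ gives $\|m-u\|^2\le(1-\beta)\|v_t-u\|^2+\beta\|y_t-u\|^2-\beta\|m-y_t\|^2$. As $\beta\le\frac12$,

$$
P_{t+1}-(1-\beta)P_t\le\beta\delta_1\|v_{t+1}-u\|-\tfrac{\beta r}4\big(\|v_{t+1}-m\|^2+\|m-y_t\|^2+\|y_t-u\|^2\big)\le\frac{3\beta\delta_1^2}r ,
$$

because the three squares sum to at least $\frac13\|v_{t+1}-u\|^2$. Hence

$$
F_r(x_T)-\min F_r\le(1-\beta)^T\operatorname{gap}(z_0)+3\delta_1^2/r .
$$

Each tolerance is at least $4\delta_1^2/r$, so it is reached in $\tilde O(\sqrt{\ell/r})$ steps.

### B.2 Regularized Minimax Problems

Framework II takes $r=\epsilon/D^2$ and returns any $z$ satisfying

$$
\langle g(z)+r(z-z_0),z-u\rangle\le\epsilon_r\qquad\text{for all }u\in\mathcal Z. \tag{8}
$$

By (1), such a point is $\epsilon_r$-certified. For inexact initialization and their tolerance $\epsilon_r=\epsilon\min\{1,\delta^2/(8D^2)\}$, Lemma 3.3 gives gap at most $2\epsilon$ and deviation at most $4\delta^2$.

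Their EG iterates are exactly our $z_t$ and $w_t$. We check that $w_T$ satisfies (8). Put $\sigma=\sqrt{\eta_T/r}\ge2\delta_1/r$.

Taking $u=\bar z_t$ in $E_t\le\eta_T$ gives $\|z_t-\bar z_t\|\le7\sigma$ for $t\in\{T,T+1\}$. Lemma 3.3 gives $\|\bar z_T-\bar z_{T+1}\|\le2\sigma$, so $\|z_T-z_{T+1}\|\le16\sigma$. Since $\Pi$ is nonexpansive, (5) gives $\|w_T-z_{T+1}\|\le\frac12\|w_T-z_T\|+2\alpha\delta_1$. It follows that $\|w_T-z_T\|\le33\sigma$. By (4) and Lipschitz continuity,

$$
\begin{aligned}
\langle g(w_T)+r(w_T-z_0),w_T-u\rangle&\le\big(3(\ell+r)\|w_T-z_T\|+\delta_1\big)\|w_T-u\|\\
&\le200\,\ell\sigma\|w_T-u\| .
\end{aligned}\tag{9}
$$

With exact gradients, $\sigma$ decays like $(1-\theta)^{T/2}$, so (8) holds after $\tilde O(\ell/r)$ steps. With inexact gradients, $\sigma\le3\delta/r$ after $\tilde O(\ell/r)$ steps. Then (8) holds with $\epsilon_r=O(\ell D\delta/r)$, and the gap is $O(\epsilon+\delta/\epsilon)$. Since $\|w_T-\bar z_T\|\le40\sigma$, Lemma 3.3 bounds the deviation by $O(\delta^2/\epsilon^2)$.

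### B.3 Inexact Proximal Point Method

Starting from $p_0=z_0$, Framework III computes $p_{k+1}$ satisfying (8) with $r=\ell$, center $p_k$ and tolerance $\hat\epsilon$. It returns the average of $p_1,\dots,p_N$, where $N=\lceil\ell D^2/\epsilon\rceil$. The derivation of (9) is valid for $r=\ell$, so each step costs logarithmically many gradients. By (1) and (8),

$$
\Phi(p_{k+1},u)\le\hat\epsilon+\tfrac\ell2\big(\|p_k-u\|^2-\|p_{k+1}-u\|^2\big).
$$

Summing shows that the average has gap at most $\hat\epsilon+\epsilon$.

For two runs, put $d_k=\|p_k-p_k'\|$ and test each run at the other.

- **Inexact initialization.** From (8), $d_{k+1}^2\le d_kd_{k+1}+2\hat\epsilon/\ell$, hence $d_{k+1}^2\le d_k^2+4\hat\epsilon/\ell$. Their tolerance $\hat\epsilon\le\ell\delta^2/(2N^2)$ gives $d_k^2\le3\delta^2$ for $k\le N$. This tolerance is $O(\epsilon)$ when $\delta=O(1/\sqrt\epsilon)$.
- **Inexact gradients.** From (9) with $\sigma\le3\delta/\ell$, we get $\hat\epsilon=O(\delta D)$ and $d_{k+1}\le d_k+1200\,\delta/\ell$. Hence $d_k^2=O(D^4\delta^2/\epsilon^2)$ for $k\le N$, and the gap is $O(\epsilon)$ when $\delta=O(\epsilon)$.

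Averaging preserves both deviation bounds. $\square$
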